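# Deciding Flow Decomposition with Subpath Constraints in DAGs: A Counting Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given an integral flow on a directed acyclic graph and $\ell$ paths, none contained in another, *flow decomposition with subpath constraints* asks for a decomposition with positive integer weights in which each given path lies on some decomposition path. Williams, Tomescu and Mumey showed how to decide whether one exists and, if so, how to reduce the problem to ordinary flow decomposition by adding at most $\ell$ edges. Later work lowered their exponential running time to linear. We give a short, self-contained proof of their theorem, with running time $O(\ell^2|E|)$. The constraints are linked into chains, longest overlap first, and one counting argument shows that no solution uses an edge fewer times than the chains do. No branching or exchange argument is needed. The same count characterizes the feasible instances edge by edge, and a standard string data structure recovers the linear time bound.

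**Keywords and phrases** Flow decomposition, subpath constraints, greedy algorithms

## 1 Introduction

Every flow on a directed acyclic graph (DAG) is a sum of weighted source-to-sink paths, and finding such paths is the *flow decomposition (FD)* problem. In *flow decomposition with subpath constraints (FDSC)*, certain prescribed paths must also appear inside the paths of the decomposition. A solution may then fail to exist. If an edge lies on more constraints than it has units of flow, some of those constraints must share a path, and the choice of which ones share affects other edges. The difficulty is to make one choice that suits all edges.

**Biological setting.** In RNA transcript assembly, the DAG is a splice graph, the flow records read counts, and the decomposition paths are candidate transcripts. A read that spans several exons gives a subpath constraint. An infeasible instance is one in which no set of transcripts explains both the counts and these reads.

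**Related work.** Williams, Tomescu and Mumey [8] introduced FDSC. Their main theorem [8, Theorem 17] decides feasibility and reduces a feasible instance with $\ell$ constraints to FD, using at most $\ell$ new edges. Its proof branches over pairs of constraints to merge and takes exponential time. Their journal version [9] takes $O(|E|+L+\ell^3)$ time, where $L$ is the total length of the constraints. It recasts the choice of merges as a path cover problem in an auxiliary graph, and justifies a greedy cover by an exchange argument. Gibney, Thankachan and Aluru [3] improved the time to $O(|E|+L)$.

Merging by longest overlap is classical for superstrings [1], where Ukkonen [7] implemented it in linear time. Rizzi, Tomescu and Mäkinen [6] used it for minimum path covers with subpath constraints.

Our analysis also borrows from work on superstrings. Golovnev et al. [4, Section 7.2] observed that optimal cycle covers can be found in a graph of all substrings, with no explicit use of the usual exchange inequality. OpenAI [5, Section 2] bounds the number of occurrences of a word from below by summing over its one-letter extensions on either side, by induction on decreasing length; see also [10, Lemma 6]. Inequalities (1) below and the induction on length are the same device, and Definition 6 is an analogue of the "recorded occurrences" of [5].

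**Contributions.** We prove [8, Theorem 17] in full, with a polynomial time bound and without relying on any cited result (Theorem 8). The greedy rule and the linear time bound are known; the contribution is the correctness proof. We compare the greedy chains with an arbitrary solution on every *path* of the graph, and not only on every edge. This stronger statement is easier to prove, because a longest counterexample exhibits a link that the greedy rule would have made (Lemma 7). The solution is never modified, and we need no transitive reduction of the overlap relation and no graph of substrings.

Two supplements, not needed for Theorem 8, give a feasibility criterion (Corollary 9) and the linear time bound (Theorem 10). The separate results of [8] on minimizing the number of paths are not treated here.

## 2 Preliminaries

We write a path as a nonempty sequence of edges, and $|W|$ is the number of edges of $W$. A path *contains* $W$ if $W$ is a contiguous part of it. Parallel edges are allowed.

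▶ **Definition 1.** *A* flow network *$G=(V,E,f)$ is a DAG with distinct vertices $s$ and $t$, in which every vertex lies on an $s$-$t$ path, together with a function $f:E\to\mathbb Z_{\ge0}$ whose inflow and outflow agree at every vertex other than $s$ and $t$.*

▶ **Definition 2** (Flow decomposition)**.** *A* flow decomposition *of size $k$ is a list of $s$-$t$ paths $P_1,\dots,P_k$ with positive integer weights, such that the weights of the paths through each edge $e$ sum to $f(e)$.*

Every flow network has a decomposition: while some edge has positive flow, extend it in both directions along positive edges to an $s$-$t$ path, and subtract one unit along that path.

▶ **Problem 3** (FDSC)**.** *The input is a flow network $G$ and a set $\mathcal R$ of $\ell\ge 1$ paths, called* constraints*, none of which contains another. A* solution *is a flow decomposition in which every constraint is contained in some $P_j$. Decide whether $(G,\mathcal R)$ is* feasible*, that is, has a solution, and if so find one.*

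Nothing is lost by excluding single-vertex constraints. Such a constraint holds in every decomposition if its vertex meets an edge of positive flow, and in none otherwise.

Since $G$ is acyclic, every walk is a path, and a path $W$ occurs at most once within any path.

## 3 Algorithms

### 3.1 Reducing FDSC to FD

We begin with the easy step, which is the bridge edge construction of [8].

▶ **Lemma 4.** *Let $Q_1,\dots,Q_q$ be paths such that every constraint is contained in one of them and every edge $e$ lies on at most $f(e)$ of them. Form $G'$ by subtracting one unit of flow along each $Q_i$ and adding a* bridge edge *of flow 1 from the first vertex of $Q_i$ to its last. Then $G'$ is a flow network, and every flow decomposition of $G'$ yields a solution for $(G,\mathcal R)$ of the same size. In particular, $(G,\mathcal R)$ is feasible.*

**Proof.** Moving a unit of flow from $Q_i$ to its bridge preserves conservation and acyclicity, and by hypothesis no value becomes negative. In a decomposition of $G'$, replace each bridge by its path $Q_i$. This moves the units back, so we obtain a decomposition of $G$. Every bridge was used, so every $Q_i$, and hence every constraint, is contained in one of the resulting paths. ◀

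It remains to find such paths $Q_i$ whenever the instance is feasible.

▶ **Definition 5** (Overlap)**.** *An ordered pair of constraints $(S,R)$ has* overlap *$W$ if the path $W$ is a proper suffix of $S$ and a proper prefix of $R$.*

A pair has at most one overlap, namely the part of $S$ from the first edge of $R$ onward. We use the following rule.

> **Greedy linking.** Scan the overlapping pairs from longest overlap to shortest, breaking ties arbitrarily. On reaching $(S,R)$, create the link $S\to R$ if no link yet leaves $S$ and no link yet enters $R$.

If $S\to R$, then $R$ starts later than $S$ in a topological order. The links therefore form no cycle, and they partition $\mathcal R$ into at most $\ell$ *chains*, some of which may be single constraints. Gluing the members of a chain $C$ along their overlaps gives a path $Q_C$. It contains every member of $C$, and each of its edges belongs to a member.

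▶ **Definition 6.** *A chain* carries *a path $W$ if some single member of the chain contains $W$. Let $n(W)$ be the number of chains that carry $W$.*

For an edge $e$, the value $n(e)$ is just the number of paths $Q_C$ through $e$. For longer paths the word "single" matters. If $x,y,z$ are consecutive edges, the chain $xy\to yz$ does not carry $xyz$, and indeed a solution need not contain $xyz$.

▶ **Lemma 7.** *Fix a solution, and let $p(W)$ be the number of its paths that contain $W$. Then $n(W)\le p(W)$ for every path $W$.*

**Proof.** Within any path, at most one edge immediately precedes $W$ and at most one immediately follows it. Summing over the one-edge extensions $aW$ and $Wb$ of $W$, we get

$$\sum_a p(aW)\le p(W),\qquad \sum_b p(Wb)\le p(W). \tag{1}$$

Suppose the lemma fails, and let $W$ be a longest path with $n(W)>p(W)$. Then $W$ is not a constraint, since a constraint is contained in no other and so has $n(W)=1\le p(W)$. By the choice of $W$ and by (1),

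$$\sum_a n(aW)\le\sum_a p(aW)\le p(W)<n(W).$$

Hence some chain carries $W$ but carries no $aW$. Let $R$ be a member of this chain that contains $W$. Then $W$ is a proper prefix of $R$. Moreover, *no link with overlap of length at least $|W|$ enters $R$*. Indeed, the overlap of such a link $T\to R$ would begin with $W$ and be a proper suffix of $T$, so the member $T$ of the same chain would contain some $aW$.

Symmetrically, the second inequality in (1) gives a constraint $S$ with proper suffix $W$ such that *no link with overlap of length at least $|W|$ leaves $S$*.

The pair $(S,R)$ has overlap $W$. When it was scanned, all existing links had overlaps of length at least $|W|$, so none left $S$ and none entered $R$. The link $S\to R$ was therefore created, with overlap $W$. This is a contradiction. ◀

▶ **Theorem 8.** *Given an FDSC instance $(G,\mathcal R)$ with $\ell$ constraints, $O(\ell^2|E|)$ time suffices to decide feasibility and, in the feasible case, to construct a flow network $G'$ with at most $\ell$ additional edges such that every flow decomposition of $G'$ yields a solution of the same size.*

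**Proof.** Run greedy linking and test whether $n(e)\le f(e)$ for every edge $e$. If a solution exists, the test succeeds: its weights are at least 1, so Lemma 7 gives $n(e)\le p(e)\le f(e)$. If the test succeeds, Lemma 4 applied to the paths $Q_C$ shows that the instance is feasible and supplies $G'$.

To find the overlap of $(S,R)$, locate the first edge of $R$ in $S$ and compare the two paths from there. This takes $O(|E|)$ time per pair. Bucket sorting and scanning the pairs takes $O(\ell^2+|E|)$ time. Building the paths $Q_C$, the values $n(e)$ and the network $G'$ takes $O(\ell|E|)$ time. ◀

Theorem 17 of [8] asserts the same decision and reduction in time $O(\ell^{2\min(D_o,\ell)}|E|+\ell^3)$, for instances whose *total overdemand*

$$D_o=\sum_{e\in E}\max\bigl(0,\ |\{R\in\mathcal R: e\in R\}|-f(e)\bigr)$$

is positive. For these instances $\min(D_o,\ell)\ge1$, so Theorem 8 implies it.

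### 3.2 A criterion for feasibility

Say that two constraints *conflict* if no path of $G$ contains both. Having more than $f(e)$ pairwise conflicting constraints through an edge $e$ clearly prevents a solution. The count above shows that this is the only obstruction.

▶ **Corollary 9.** *An FDSC instance is feasible if and only if no edge $e$ lies on more than $f(e)$ pairwise conflicting constraints.*

**Proof.** Let $\alpha(W)$ be the largest size of a set of pairwise conflicting constraints that all contain $W$. For $a\ne a'$, a constraint containing $aW$ differs from, and conflicts with, every constraint containing $a'W$. Taking the union of largest sets for the paths $aW$ thus gives $\sum_a\alpha(aW)\le\alpha(W)$. Likewise $\sum_b\alpha(Wb)\le\alpha(W)$.

The proof of Lemma 7 uses only that $p$ is nonnegative, satisfies (1), and is at least 1 on constraints. Since $\alpha$ has these properties, $n(e)\le\alpha(e)$. Conflicting constraints lie in different chains, so also $\alpha(e)\le n(e)$. The test in the proof of Theorem 8 is therefore the condition that $\alpha(e)\le f(e)$ for all $e$. ◀

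### 3.3 A linear-time implementation

Lemma 7 allows any tie-breaking, so we may carry out greedy linking by Ukkonen's method [7]. This recovers the bound of [3].

The *trie* of a set of strings has one node for each of their prefixes, with the empty string as root. For a non-root node $W$, let $\mathrm{par}(W)$ be $W$ without its last letter, and let $\mathrm{fail}(W)$ be the longest proper suffix of $W$ that is a node. We use one published result, due to Dori and Landau [2]: for strings of total length $L$ over the alphabet $\{1,\dots,L\}$, the trie with these pointers (the Aho–Corasick automaton) can be built in $O(L)$ time.

▶ **Theorem 10.** *The decision and reduction of Theorem 8 can be carried out in $O(|E|+L)$ time, where $L=\sum_{R\in\mathcal R}|R|$.*

**Proof.** Number consecutively the edges that occur in constraints, and build the trie of $\mathcal R$. Give each node $W$ two linked lists $A_W$ and $B_W$, and initially place each constraint $R$ in $A_{\mathrm{fail}(R)}$ and in $B_{\mathrm{par}(R)}$. Visit the non-root nodes $W$ from longest to shortest, doing the following:

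1. While both lists are nonempty, remove some $S$ from $A_W$ and some $R$ from $B_W$, and create the link $S\to R$, recording $|W|$.
2. Move what remains of $A_W$ to $A_{\mathrm{fail}(W)}$, and what remains of $B_W$ to $B_{\mathrm{par}(W)}$.

Starting from a constraint, iterating $\mathrm{par}$ lists all its proper prefixes, and iterating $\mathrm{fail}$ lists all its proper suffixes that are nodes, in both cases from longest to shortest. So when $W$ is reached, $A_W$ holds exactly the constraints with proper suffix $W$ and no outgoing link. Similarly, $B_W$ holds exactly those with proper prefix $W$ and no incoming link. Step 1 is therefore a greedy scan of the pairs with overlap $W$, with the linked pairs scanned first. Every overlap is a node, so the whole procedure is a run of greedy linking.

There are at most $L$ visits and fewer than $\ell\le L$ links, and each list operation takes constant time. The paths $Q_C$ have total length at most $L$, so the values $n(e)$ and the network $G'$ are obtained in $O(|E|+L)$ further time. ◀

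## 4 Discussion

The edges of an FDSC instance appear to compete over which constraints should be merged, but Lemma 7 shows that one set of chains is best for all of them at once. These chains depend only on $\mathcal R$. The flow enters only through the final comparison $n(e)\le f(e)$, so for the purpose of feasibility, subpath constraints amount to lower bounds on the edge flows.

The argument gives no guarantee that the resulting decomposition has minimum size. It also relies on acyclicity, both to make each occurrence of a subpath unique and to keep the links from closing into cycles. Networks with cycles would need a further argument.
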